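\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\Ex}{\operatorname*{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\CCor}{\mathrm{CCor}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\wk}{\mathrm{wk}}
\newcommand{\Lrn}{\mathsf{Lrn}}
\newcommand{\Rep}{\mathcal{R}ep}
\newcommand{\Flp}{\mathcal{F}lip}
\newcommand{\AR}{\mathcal{A}dd\mathcal{R}em}
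\newcommand{\dend}{\hfill$\Diamond$}

\title{Optimal agnostic learning and certification\\ under instance-targeted poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal excess risk of binary classification against an adversary who knows the test example and replaces an $\eta$ fraction of the training set. For a class of VC dimension $d\ge2$ whose best hypothesis has risk at most $L$, it is
\[
\Theta\bigl(\min\{1,\ \sqrt{Ld\eta}+d\eta\}\bigr).
\]
The best previous upper bounds were $O(L+d\eta)$ and $\widetilde O(\sqrt{d\eta})$. Our bound removes the logarithmic factors from the second, and it is polynomially smaller than both at intermediate noise levels. It holds with high probability over the training set, on average over a random threshold that the adversary sees. The learner does not know $L$, certifies its predictions, and can be implemented in polynomial time with an empirical risk minimization oracle. It is a bagged vote in which the voters that are easiest to overturn receive the \emph{largest} weights.

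We also give a proper learner with excess risk $O(\sqrt{d\eta})$ against adversaries who do not see its randomness. This learner calls the oracle once.
\end{abstract}

\tableofcontents

\section{Introduction}

A learner is given $m$ labeled examples from an unknown distribution and must predict the label of one more. When the labels are noisy, we compare its risk with the risk $L$ of the best hypothesis in a fixed class $\cH$. For honestly collected data, the optimal value of the difference is known up to a constant factor at every noise level \citep{MQZ}.

Training data can also be tampered with. In an \emph{instance-targeted} poisoning attack, the adversary learns the test example first and then edits the training set to spoil that one prediction. Since it may use a different edit for each target, it is not enough for every poisoned model to be accurate on average. Most individual predictions have to survive all edits.

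\citet{GKM} formalized PAC learning and certification in this model. Their main theorem says that, when $L=0$, a PAC learnable class stays learnable with certificates if the adversary edits $o(m)$ examples. Two later papers made this quantitative. Write $d$ for the VC dimension and $\eta$ for the edited fraction. \citet{HKMMM} obtained expected risk $O(L+d\eta)$, which is optimal at $L=0$. \citet{CKMW} obtained expected risk $L+\widetilde O(\sqrt{d\eta})$, which is optimal up to logarithmic factors in the worst case over $L$.

\paragraph{Problem setup.}
The class $\cH$ consists of binary classifiers, and the distribution $D$ is arbitrary. The adversary sees the training set $\cS\sim D^m$, the test example $(x,y)\sim D$, and the learner's random seed. It may replace $b=\eta m$ training examples and reorder the result. A \emph{weak} adversary has the same powers but does not see the seed. The learner knows $b$. It \emph{certifies} a prediction by declaring that no such attack on its input would change that prediction.

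\paragraph{Main questions.}
The two known bounds leave the optimal excess risk undetermined whenever $L\gg d\eta$. For example, at $L=\sqrt{d\eta}$ neither guarantees an excess risk smaller than $L$ itself. What is the right rate as a function of $L$, $d$ and $\eta$? Can one learner attain it at all noise levels? Does the rate get worse if we also ask for certificates, high confidence, and an efficient reduction to empirical risk minimization (ERM)?

\paragraph{Our contribution.}
We answer these questions as follows.

\emph{Optimal certified learning.} Our main result is Theorem~\ref{thm:main}. With probability $1-\delta$ over the training set, the chance that our learner fails to output a correct and certified label is at most
\[
L+O\left(\sqrt{\frac{L\,\bigl(d(b+1)+\ln(1/\delta)\bigr)}{m}}+\frac{d(b+1)+\ln(1/\delta)}{m}\right).
\]
For $b\ge1$ the expected excess risk is thus $O(\sqrt{Ld\eta}+d\eta)$. At $L=\sqrt{d\eta}$ this improves $(d\eta)^{1/2}$ to $(d\eta)^{3/4}$, and at constant $L$ it closes the logarithmic gap. Fixing the seed gives a deterministic learner with leading term $2L$. The coefficient $2$ matches the lower bound of \citet{HKMMM} for deterministic learners. Proposition~\ref{prop:eff} gives an oracle-efficient implementation.

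\emph{Proper learning.} Against weak adversaries, one ERM call on a randomly perturbed training set has expected excess risk $O(\sqrt{d\eta})$ (Theorem~\ref{thm:proper}). So the logarithmic factors of \citet{CKMW} can be removed while keeping their learner's properness.

\emph{A matching lower bound.} The rate $\sqrt{Ld\eta}+d\eta$ cannot be improved for any class with $d\ge2$, even if the adversary is weak and only flips labels (Theorem~\ref{thm:lower}).

\emph{Technique.} To reach this rate by bagging, one wants bags of about $1/\eta$ examples. A constant fraction of such bags contain poison, so the adversary may shift an ordinary vote by a constant. That is too much if the coefficient of $L$ is to be one. We give a bag the weight $1+2^{1-g}$, where $g$ is the increase in empirical error needed to predict the other label. The poison overturns a correct bag with probability $O(2^{-g})$, and the extra weight this bag earns when it escapes the poison pays for that loss. As a result, the effect of every attack is bounded in terms of bags that were \emph{already wrong} on the clean data. We control those by a leave-one-out argument.

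\subsection{Related work}

The closest papers are the three discussed above. The certified learners of \citet{GKM} and \citet{HKMMM} vote over disjoint parts of the data, following \citet{LF}. \citet{CKMW} run exponential weights over a sampled cover of $\cH$, an approach related to work on stable prediction \citep{DF}. From \citet{CKMW} we take the idea of coupling predictions monotonically, here through one shared threshold, so that the seed can be public. Our lower bound refines their construction with independent biased coins so as to track $L$. Its $d\eta$ term is due to \citet{HKMMM}.

Without poisoning, the optimal rate at every $L$ was obtained by \citet{MQZ}, so we claim no new rate at $b=0$. Their Lemma~2.1 bounds the leave-one-out errors of subsampled ERM on \emph{every subset} of the sample using the Rademacher width of that subset. Our Lemma~\ref{lem:loo} is a version of their argument for unbounded multiplicities. Summing over just the indices with a large leave-one-out effect also appears in \citet{SBW}. Bagging is optimal for realizable learning \citep{Lar}, and \citet{HS} use it to obtain optimal rates, including the dependence on $L$, under \emph{test-time} attacks. Our passage from leave-one-out bounds to high confidence adapts the two-martingale method of \citet{ACSZ}, which \citet{MQZ} also use. None of these results concerns edits to the training set that depend on the target.

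Random label flips \citep{RWRK} and bagging \citep{JCG} have both been used to certify predictions against poisoning. Our proper learner combines them, and it can be viewed as a form of following the perturbed leader \citep{KV}. \citet{Zou} analyzes differences of empirical optima under random label flips, with no adversary. Finally, \citet{BBHS} certify that a prediction is \emph{correct}, using agreement among hypotheses of low empirical error. Our certificates, like those of \citet{GKM}, assert that a prediction is stable.

\section{Definitions}

\paragraph{Basic definitions and notation.}
Throughout, $\cH\subseteq\{-1,+1\}^{\cX}$ has VC dimension $1\le d<\infty$, and all functions that we integrate are assumed measurable. For an example $e=(x,y)$, let $\ell(h,e)=\one[h(x)\ne y]$. For a distribution $D$ over examples, let
\[
L=L(D)=\inf_{h\in\cH}\Ex_{e\sim D}\ell(h,e).
\]
For a finite multiset $T$ of examples, $\err_T(h)$ is the number of errors of $h$ on $T$, and $K(T)=\min_{h\in\cH}\err_T(h)$. We fix an ERM rule $T\mapsto h_T\in\cH$ with $\err_T(h_T)=K(T)$. It may break ties in any way that depends only on the multiset $T$. For a sequence $Z$, we write $Z_{-i}$ for $Z$ without its $i$th entry. We put $(a)_+=\max\{a,0\}$ and $2^{-\infty}=0$. The letters $C,C_0,C_1$ and all $O(\cdot)$ terms stand for universal constants.

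\paragraph{Adversary classes.}
For an adversary class $\cA_b$ with budget $b$, the set $\cA_b(\cS)$ contains the training sets it can produce from $\cS$. Each class below may also reorder its output.
\begin{itemize}
\item $\Flp_b$ changes at most $b$ labels.
\item $\Rep_b$ substitutes arbitrary examples for at most $b$ examples.
\item $\AR_b$ deletes at most $b$ examples and then inserts at most $b$ arbitrary ones.
\end{itemize}
Thus $\cS\in\Flp_b(\cS)\subseteq\Rep_b(\cS)\subseteq\AR_b(\cS)$. If $\cS'\in\AR_b(\cS)$, then $\cS$ and $\cS'$ have a \emph{common part} $\cS_0$, from which each is obtained by adding at most $b$ examples.

The next two definitions follow \citet{GKM}.

\begin{definition}[Targeted poisoning risk]
For a learner $\Lrn$ with seed $r$, let
\begin{align*}
\Risk_{\cA_b}(\cS,r,D)&=\Ex_{e\sim D}\ \sup_{\cS'\in\cA_b(\cS)}\ell(\Lrn_r(\cS'),e),\\
\Risk^{\wk}_{\cA_b}(\cS,D)&=\Ex_{e\sim D}\ \sup_{\cS'\in\cA_b(\cS)}\Ex_r\,\ell(\Lrn_r(\cS'),e).
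\end{align*}
The second quantity is the \emph{weak} risk. Subtracting $L$ gives the corresponding \emph{excess} risk.\dend
\end{definition}

\begin{definition}[Certification]
Fix the budget $b$. A certifying learner returns a label for each instance $x$ and may mark it as \emph{certified}. The certificate is \emph{valid} if, with the same seed, every $\cS'\in\cA_b(\cS)$ leads to that label at $x$. The learner is \emph{universal} if its certificates are valid for all $\cS$, $r$ and $x$. Its \emph{certified correctness} $\CCor_{\cA_b}(\cS,r,D)$ is the probability over $(x,y)\sim D$ that it returns $y$ with a valid certificate.\dend
\end{definition}

These quantities satisfy
\begin{equation}\label{eq:order}
\Risk^{\wk}_{\cA_b}(\cS,D)\le\Ex_r\Risk_{\cA_b}(\cS,r,D)\le\Ex_r\bigl[1-\CCor_{\cA_b}(\cS,r,D)\bigr].
\end{equation}
Our main upper bound is for the largest of the three, and our lower bound is for the smallest.

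\section{Our results}

We begin with the resampling scheme shared by both learners. We then prove the upper bounds, first for weak adversaries and then in general, and finish with the lower bound. Fix an integer budget $b\ge0$ and put
\[
\kappa=d(b+1),\qquad \rho=\frac1{18(b+1)}.
\]

\subsection{Bags and gaps}

\begin{definition}[Gap]
The \emph{gap} of a multiset $T$ at an instance $x$ is
\[
g(T,x)=\min\{\err_T(h):h\in\cH,\ h(x)\ne h_T(x)\}-K(T).
\]
It is $\infty$ if all hypotheses agree at $x$.\dend
\end{definition}

\begin{claim}[Adding examples]\label{clm:gap}
Let $T'$ be obtained by adding $W$ examples to $T$, and let $g=g(T,x)$.
\begin{enumerate}
\item[(a)] $g(T',x)\ge g-W$.
\item[(b)] If $h_{T'}(x)\ne h_T(x)$, then $W\ge\max\{g,1\}$.
\item[(c)] Suppose all added examples equal $(x,y)$. If $W>g$ or $h_T(x)=y$, then $h_{T'}(x)=y$.
\end{enumerate}
\end{claim}

\begin{proof}
The cases $g=\infty$ and $W=0$ are immediate. Otherwise let
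\[
M(T)=\min_{h(x)=-1}\err_T(h)-\min_{h(x)=+1}\err_T(h).
\]
Then $g=|M(T)|$ and $h_T(x)M(T)\ge0$. Adding $W$ examples increases each minimum by an amount in $[0,W]$, so $|M(T')-M(T)|\le W$. This gives (a) and (b). In (c) we have $yM(T')=yM(T)+W$, which is positive under either assumption.
\end{proof}

\begin{definition}[Bags]
A \emph{plain bag} of rate $\sigma$ from $\cS$ contains each entry of $\cS$ with an independent multiplicity $w$, where
\[
\Pr[w=0]=1-\sigma,\qquad \Pr[w=k]=2\sigma3^{-k}\quad(k\ge1).
\]
A \emph{noisy bag} is formed in the same way after flipping each label of $\cS$ independently with probability $1/3$. A \emph{mixed} bag, plain or noisy, uses the random rate $\sigma=\theta\rho$, where $\theta$ is uniform in $[1/2,1]$. A \emph{thinning} $R$ of $\cS$ is obtained by drawing such a $\theta$ and keeping each entry independently with probability $\theta$.\dend
\end{definition}

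A mixed bag from $\cS$ has the same law as a bag of rate $\rho$ from a thinning of $\cS$. We use the random rate only to obtain high confidence, through Lemma~\ref{lem:conf}.

\begin{claim}[The poison has small total multiplicity]\label{clm:tail}
Let $W$ be the total multiplicity of at most $b$ fixed entries in a bag of rate $\sigma\le\rho$. For every $g\in\{0,1,\dots,\infty\}$,
\[
\Ex 2^W\le\tfrac65,\qquad \Pr[W=0]\ge\tfrac45,\qquad \Pr[W\ge\max\{g,1\}]\le\tfrac25\,2^{-g}.
\]
\end{claim}

\begin{proof}
A single multiplicity has $\Ex2^w=1+3\sigma$, so $\Ex2^W\le\exp(3\rho b)\le\exp(1/6)<6/5$. Markov's inequality for $2^W-1$ gives $\Pr[W\ge k]\le 1/(5(2^k-1))$ for $k\ge1$. Both remaining bounds follow.
\end{proof}

We next measure how much it would help to add the test example to a bag. For $e=(x,y)$ and an integer $k$, let $T+k\cdot e$ be $T$ with $k$ more copies of $e$ if $k\ge0$, and with $|k|$ more copies of $(x,-y)$ if $k<0$. For an integer random variable $X$, define
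\[
\ell_X(\cS,e)=\Ex\,\ell(h_{T+X\cdot e},e),
\]
where $T$ is a bag of rate $\rho$ from $\cS$, independent of $X$. Whether the bag is plain or noisy will be stated each time. We use two random variables $G$ and $N$, with
\[
\Pr[G=k]=2^{-k},\qquad\Pr[N=k]=\tfrac43k3^{-k}\qquad(k\ge1).
\]
Note that $\Pr[G>g]=2^{-g}$.

\begin{lemma}[Leave-one-out bounds]\label{lem:loo}
Let $Z=(e_1,\dots,e_n)$ be any sequence of examples.
\begin{enumerate}
\item[(a)] For plain bags, $\sum_{i}\ell_N(Z_{-i},e_i)\le K(Z)$. For noisy bags, $\sum_i(2\ell_N-\ell_{-N})(Z_{-i},e_i)\le K(Z)$.
\item[(b)] Let $X,X'\in\{0,G,N\}$ for plain bags, or $X,X'\in\{0,\pm G,\pm N\}$ for noisy bags. For every $I\subseteq\{1,\dots,n\}$,
\[
\sum_{i\in I}(\ell_X-\ell_{X'})(Z_{-i},e_i)\le C_1\sqrt{\kappa|I|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Draw a bag $T$ of rate $\rho$ from all of $Z$. Let $w_i$ be the multiplicity of entry $i$, taken with a minus sign if its label was flipped. The $w_i$ are independent with a common law $\pi$. For each $k$ in the support of $\pi$,
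\begin{equation}\label{eq:cond}
\Ex[\ell(h_T,e_i)\mid w_i=k]=\ell_k(Z_{-i},e_i).
\end{equation}

(a) The quantities $\err_T(h)$ and $\sum_iw_i\ell(h,e_i)$ differ by a term that does not depend on $h$. Comparing $h_T$ with the fixed hypothesis $h_Z$ therefore gives
\[
\Ex\sum_iw_i\ell(h_T,e_i)\le\Ex[w_1]\,K(Z).
\]
For plain bags, $k\pi(k)=\frac32\rho\Pr[N=k]$ for $k\ge1$, and $\Ex w_1=\frac32\rho$. For noisy bags, $k\pi(k)=\rho\Pr[N=k]$ and $k\pi(-k)=\frac12\rho\Pr[N=k]$ for $k\ge1$, and $\Ex w_1=\frac12\rho$. Expand the left side using \eqref{eq:cond} and divide by $\Ex w_1$.

(b) Let $\nu,\nu'$ be the laws of $X,X'$, and put $\xi_i=(\nu(w_i)-\nu'(w_i))/\pi(w_i)$. The $\xi_i$ are independent and have mean zero. By \eqref{eq:cond}, the sum to be bounded equals
\[
\Ex\sum_{i\in I}\xi_i\ell(h_T,e_i)\ \le\ \Ex\max_{h\in\cH}\sum_{i\in I}\xi_i\ell(h,e_i).
\]
Every nonzero $k$ in the support has $\pi(k)\ge\frac23\rho3^{-|k|}$. We have $\sum_{k\ge1}(3/4)^k=3$ and $\sum_{k\ge1}k^23^{-k}=3/2$. Hence $\sum_k\nu(k)^2/\pi(k)$ is at most $1/(1-\rho)$, $9/(2\rho)$ and $4/\rho$ for $X=0$, $X=\pm G$ and $X=\pm N$, respectively. Since $(\nu-\nu')^2\le\nu^2+\nu'^2$, it follows that $\Ex\xi_i^2\le10/\rho=180(b+1)$. The vectors $(\ell(h,e_i))_{i\in I}$ form a class of VC dimension at most $d$, so Fact~\ref{fact:vc} proves (b) with $C_1=14C_0$.
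\end{proof}

\subsection{Distribution-independent learning}

Against weak adversaries, ERM on a single noisy bag already attains the optimal worst-case rate.

\begin{theorem}[Proper agnostic learning under weak poisoning]\label{thm:proper}
Consider the proper learner that draws a mixed noisy bag $T$ from its input and returns $h_T$. For every $D$, $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $\cS\sim D^m$,
\[
\Risk^{\wk}_{\AR_b}(\cS,D)\le L+C\sqrt{\frac{d(b+1)+\ln(1/\delta)}m}.
\]
\end{theorem}

\begin{proof}
All bags in this proof are noisy. For a bag $T$ of rate $\sigma\le\rho$ from $\cS$ and $e=(x,y)$, let
\[
q_\sigma(\cS,e)=\Ex\ell(h_T,e),\qquad\omega_\sigma(\cS,e)=\Ex2^{-g(T,x)}.
\]

\emph{The effect of an attack.} Let $\cS'\in\AR_b(\cS)$, with common part $\cS_0$. For $\cS_1\in\{\cS,\cS'\}$, a bag from $\cS_1$ is the union of a bag from $\cS_0$ and an independent bag from at most $b$ entries. Claims~\ref{clm:gap}(b) and~\ref{clm:tail} give
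\[
|q_\sigma(\cS_1,e)-q_\sigma(\cS_0,e)|\le\tfrac25\omega_\sigma(\cS_0,e),\qquad
\omega_\sigma(\cS,e)\ge\tfrac45\omega_\sigma(\cS_0,e).
\]
Hence $q_\sigma(\cS',e)\le q_\sigma(\cS,e)+\omega_\sigma(\cS,e)$. Averaging over the rate, and writing $R$ for a thinning of $\cS$, we obtain
\begin{equation}\label{eq:weak}
\Risk^{\wk}_{\AR_b}(\cS,D)\le\Ex_{e,R}\,[q_\rho(R,e)+\omega_\rho(R,e)].
\end{equation}

\emph{Leave-one-out bounds.} By Claim~\ref{clm:gap}(c), the difference $\ell(h_{T+(-G)\cdot e},e)-\ell(h_{T+G\cdot e},e)$ is nonnegative, and it equals $1$ when $G>g(T,x)$. Thus $\omega_\rho\le\ell_{-G}-\ell_G$. Also,
\[
q_\rho=\ell_0=(2\ell_N-\ell_{-N})+(\ell_0-\ell_N)+(\ell_{-N}-\ell_N).
\]
For every $Z$ of length at most $m+1$, Lemma~\ref{lem:loo} now yields
\[
\sum_iq_\rho(Z_{-i},e_i)\le K(Z)+2C_1\sqrt{\kappa(m+1)},\qquad
\sum_i\omega_\rho(Z_{-i},e_i)\le C_1\sqrt{\kappa(m+1)}.
\]

\emph{Confidence.} Let $\Lambda=\ln(3/\delta)$. We may assume $\kappa+\Lambda\le m$, since otherwise the theorem is trivial for $C\ge2$. Apply Lemma~\ref{lem:conf} to $q_\rho$ and to $\omega_\rho$, and apply Fact~\ref{fact:K}. In all three use $\lambda=\frac12\sqrt{\Lambda/m}$ and failure probability $\delta/3$. This bounds $m$ times the right side of \eqref{eq:weak} by
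\[
Lm+O(\lambda m+\Lambda/\lambda+\sqrt{\kappa m})=Lm+O\bigl(\sqrt{m(\kappa+\Lambda)}\bigr).\qedhere
\]
\end{proof}

This proof pays for every bag with a small gap, including bags that predict correctly. To obtain a bound that shrinks with $L$, we arrange to pay only for the incorrect ones. The resulting learner is improper, but it also tolerates a public seed and issues certificates.

\begin{theorem}[Optimal agnostic learning and certification]\label{thm:main}
There is a universal certifying learner under $\AR_b$ attacks that depends only on $\cH$ and $b$, whose seed $r$ is uniform in $[-1,1]$, and which has the following guarantee. For any $D$, $m\ge1$ and $\delta\in(0,1)$, put
\[
\eps_*=\sqrt{\frac{L\,(d(b+1)+\ln(1/\delta))}m}+\frac{d(b+1)+\ln(1/\delta)}m.
\]
Then, with probability at least $1-\delta$ over $\cS\sim D^m$,
\begin{align}
\Ex_r\bigl[1-\CCor_{\AR_b}(\cS,r,D)\bigr]&\le L+C\eps_*,\label{eq:main}\\
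1-\CCor_{\AR_b}(\cS,0,D)&\le2L+2C\eps_*.\label{eq:det}
\end{align}
The second bound concerns the deterministic learner with seed $r=0$.
\end{theorem}

We define the learner before giving the proof.

\begin{definition}[Gap-weighted ensemble]\label{def:learner}
With $T$ a mixed plain bag from $\cS$, and $e=(x,y)$, let
\begin{align*}
V(\cS,x)&=\Ex\bigl[h_T(x)\,(1+2^{1-g(T,x)})\bigr],\\
U(\cS,e)&=\Ex\bigl[\ell(h_T,e)\,(1+2^{1-g(T,x)})\bigr],\\
\tau(\cS)&=\frac16\sqrt{\frac{\kappa}{K(\cS)+\kappa}}.
\end{align*}
Thus $V$ is a weighted vote, and $U$ is the weight cast against $y$. Put $u_y=(1-yr)/2$, which is uniform in $[0,1]$ for either label $y$. On input $\cS$ and instance $x$, the learner does the following.
\begin{enumerate}
\item It predicts $+1$ if $V(\cS,x)\ge(1-2\tau(\cS))\,r$, and $-1$ otherwise.
\item It certifies its predicted label $y$ if
\begin{equation}\label{eq:cert}
U(\cS,(x,y))<\tfrac12\tau(\cS)+(1-3\tau(\cS))\,u_y.
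\end{equation}
\end{enumerate}
The expectations are exact, so $r$ is the only randomness.\dend
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All bags in this proof are plain. For $e=(x,y)$, put $F(\cS,e)=(1-yV(\cS,x))/2$. Write $K=K(\cS)$ and $\tau=\tau(\cS)$.

\paragraph{The effect of an attack.}
We first prove that, for every $\cS$ and $e$,
\begin{equation}\label{eq:key}
F(\cS',e)\le U(\cS,e)\qquad\text{for all }\cS'\in\AR_b(\cS).
\end{equation}
Fix $e$, and condition on the rate $\sigma\le\rho$. For a bag $T$ of this rate from a training set $\cS_1$, let
\[
q(\cS_1)=\Ex\ell(h_T,e),\qquad s(\cS_1)=\Ex\bigl[\ell(h_T,e)2^{-g(T,x)}\bigr].
\]
Then $U(\cS,e)$ is the average over $\sigma$ of $q(\cS)+2s(\cS)$. A bag $T$ contributes to $F$ the value
\[
f(T)=\begin{cases}1+2^{-g(T,x)}&\text{if }h_T(x)\ne y,\\ -2^{-g(T,x)}&\text{if }h_T(x)=y.\end{cases}
\]

Let $\cS_0$ be the common part of $\cS$ and $\cS'$. A bag $T'$ from $\cS'$ consists of a bag $T_0$ from $\cS_0$ and $W$ further examples. Here $W$ is independent of $T_0$ and satisfies Claim~\ref{clm:tail}. Put $g=g(T_0,x)$. By Claim~\ref{clm:gap}(a,b), we have $f(T')\le f^*(T_0,W)$, where
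\begin{equation}\label{eq:env}
f^*(T_0,W)=\begin{cases}
1+\min\{1,2^{W-g}\}&\text{if }h_{T_0}(x)\ne y,\\
2\cdot\one[W\ge\max\{g,1\}]-2^{-g}\,\one[W=0]&\text{if }h_{T_0}(x)=y.
\end{cases}
\end{equation}
Take the expectation over $W$. In the first case it is at most $1+\frac652^{-g}$. In the second case it is at most
\[
2\cdot\tfrac25\,2^{-g}-\tfrac45\,2^{-g}=0.
\]
This cancellation is the purpose of the weights. It gives $\Ex f^*\le q(\cS_0)+\frac65s(\cS_0)$.

The clean set $\cS$ is also obtained from $\cS_0$ by adding at most $b$ entries. By Claims~\ref{clm:gap}(b) and~\ref{clm:tail}, these correct a wrong bag of gap $g$ with probability at most $\frac252^{-g}$, and they leave it untouched with probability at least $\frac45$. Therefore
\[
q(\cS)\ge q(\cS_0)-\tfrac25s(\cS_0),\qquad s(\cS)\ge\tfrac45s(\cS_0).
\]
Combining these estimates,
\begin{equation}\label{eq:envmean}
\Ex f^*(T_0,W)\le q(\cS)+\tfrac85s(\cS_0)\le q(\cS)+2s(\cS).
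\end{equation}
Averaging over $\sigma$ proves \eqref{eq:key}.

\paragraph{Validity of the certificates.}
Suppose that \eqref{eq:cert} holds for some label $y$, and let $e=(x,y)$. Take any $\cS'\in\AR_b(\cS)$ and put $\tau'=\tau(\cS')$. Both $K(\cS)$ and $K(\cS')$ lie in $[K(\cS_0),K(\cS_0)+b]$, and $b\le\kappa$. So $\tau/\sqrt2\le\tau'\le\sqrt2\,\tau$. By \eqref{eq:key},
\[
F(\cS',e)<\tfrac12\tau+(1-3\tau)u_y\le\tau'+(1-2\tau')u_y.
\]
This rearranges to $yV(\cS',x)>(1-2\tau')\,yr$, so the learner predicts $y$ on $\cS'$. All certificates are therefore valid. Taking $\cS'=\cS$ shows also that a label satisfying \eqref{eq:cert} is both predicted and certified.

Since $\tau\le1/6$, we have $1/(1-3\tau)\le1+6\tau$. Hence the learner can fail to be correct and certified on $e=(x,y)$ only if
\[
u_y\le\Gamma(\cS,e):=(1+6\tau)\bigl(U(\cS,e)-\tau/2\bigr)_+.
\]
The left side of \eqref{eq:main} is thus at most $\Ex_e\Gamma(\cS,e)$. When $r=0$ we have $u_y=1/2$, so by Markov's inequality the left side of \eqref{eq:det} is at most $2\Ex_e\Gamma(\cS,e)$. It remains to show that $\Ex_e\Gamma(\cS,e)\le L+C\eps_*$ with probability $1-\delta$.

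\paragraph{Leave-one-out bounds.}
By Claim~\ref{clm:gap}(c), adding $G$ copies of $e$ to a bag never spoils a correct prediction at $x$. It repairs a wrong one with probability at least $2^{-g(T,x)}$. At rate $\rho$ we therefore have $q=\ell_0$ and $s\le\ell_0-\ell_G$. It follows that
\[
q+2s\le\ell_N+J,\qquad\text{where }J=(\ell_0-\ell_N)+2(\ell_0-\ell_G)\le3.
\]
With $R$ a thinning of $\cS$, convexity gives, for every $t>0$,
\begin{equation}\label{eq:split}
(U(\cS,e)-t)_+\le\Ex_R\ell_N(R,e)+\Ex_R(J(R,e)-t)_+.
\end{equation}
For any sequence $Z$, Lemma~\ref{lem:loo}(a) says that
\begin{equation}\label{eq:looN}
\sum_i\ell_N(Z_{-i},e_i)\le K(Z).
\end{equation}
For the other term, apply Lemma~\ref{lem:loo}(b) to $I=\{i:J(Z_{-i},e_i)>t\}$. This set is determined by $Z$ and $t$, and does not depend on any bag. We get
\begin{equation}\label{eq:looJ}
\sum_i(J(Z_{-i},e_i)-t)_+\le3C_1\sqrt{\kappa|I|}-t|I|\le\frac{3C_1^2\kappa}{t}.
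\end{equation}

\paragraph{Confidence and adaptation to the noise level.}
Let $\Lambda=\ln(4/\delta)>1$ and $\lambda=\frac12\sqrt{\Lambda/(Lm+\Lambda)}$. Define
\[
A=m\Ex_{e,R}\ell_N(R,e),\qquad B_j=m\Ex_{e,R}\bigl(J(R,e)-2^{-j}\bigr)_+\quad(j\ge1).
\]
Each of the following four statements fails with probability at most $\delta/4$:
\begin{align}
K&\le(1+\lambda)(Lm+1)+\Lambda/\lambda,\label{eq:e1}\\
A&\le(1+4\lambda)(K+2)+8\Lambda/\lambda,\label{eq:e2}\\
A&\le3(K+2)+16\Lambda,\label{eq:e3}\\
B_j&\le18C_1^2\kappa2^j+48(\Lambda+j)\qquad\text{for all }j\ge1.\label{eq:e4}
\end{align}
The first is Fact~\ref{fact:K}. The next two follow from \eqref{eq:looN} and Lemma~\ref{lem:conf}, with parameters $\lambda$ and $1/2$. For the last, apply that lemma to $(J-2^{-j})_+/3$ using \eqref{eq:looJ}, with parameter $1/2$ and failure probability $2^{-j}\delta/4$, and take a union bound over $j$.

Assume that all four hold. Choose $j$ with $\tau/4<2^{-j}\le\tau/2$. By \eqref{eq:split} and $6\tau\le1$,
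\[
m\Ex_e\Gamma(\cS,e)\le A+6\tau A+2B_j.
\]
We bound the three terms in turn. By \eqref{eq:e1} and \eqref{eq:e2},
\[
A\le Lm+O(\sqrt{Lm\Lambda}+\Lambda),\qquad K=O(Lm+\Lambda).
\]
By \eqref{eq:e3} and the definition of $\tau$, we have $6\tau A\le3\sqrt{\kappa K}+22\Lambda$. Finally, $j\le2^j<24\sqrt{(K+\kappa)/\kappa}$, so \eqref{eq:e4} gives $B_j=O(\sqrt{\kappa K}+\kappa+\Lambda)$. Altogether,
\[
m\Ex_e\Gamma(\cS,e)\le Lm+O\bigl(\sqrt{Lm(\kappa+\Lambda)}+\kappa+\Lambda\bigr).
\]
Since $\kappa\ge1$, we have $\kappa+\Lambda=O(\kappa+\ln(1/\delta))$, and the theorem follows.
\end{proof}

\begin{remark}[Sample complexity]\label{rem:sc}
Let the budget be a function $b(m)$. Theorem~\ref{thm:main} gives certified excess risk $\eps$, in the sense of \eqref{eq:main}, as soon as $m$ exceeds a sufficiently large constant times
\[
\frac{L+\eps}{\eps^2}\,\bigl(d\,(b(m)+1)+\ln(1/\delta)\bigr).
\]
Such an $m$ exists whenever $b(m)=o(m)$. For $L=0$, the deterministic learner gives the universal certified PAC learnability of \citet{GKM}. Their bound requires $m/b(m)$ to be at least the square of the ordinary sample complexity, and hence of order at least $d^2/\eps^2$. Here the ratio $d/\eps$ suffices, as it does for the expected risk in \citet{HKMMM}.
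\end{remark}

Definition~\ref{def:learner} averages over all bags. We now show that polynomially many bags suffice, even if the adversary sees them before choosing its replacements and its ordering. The price is an arbitrarily small probability of an invalid certificate.

\begin{proposition}[Oracle-efficient implementation]\label{prop:eff}
Fix $m$ and $\beta\in(0,1)$, and consider $\Rep_b$ attacks. There is a certifying learner with a public seed that uses $O(m^3\ln(m+1)+m^2\ln(1/\beta))$ ERM calls and expected polynomial additional time per prediction, and that has the following properties.
\begin{enumerate}
\item For every $\cS$ of size $m$ and every $x$, it issues an invalid certificate with probability at most $\beta$ over the seed.
\item It satisfies \eqref{eq:main} for $\Rep_b$, with $6/m+\beta$ added to the right side.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $n=\lceil5m^2(m\ln(m+1)+\ln(6/\beta))\rceil$. Besides $r$, the seed contains $n$ independent multiplicity vectors for the positions $1,\dots,m$, each distributed as for a mixed plain bag. Replace $V$, $U$ and $F$ by their averages $\widehat V$, $\widehat U$ and $\widehat F$ over these bags. In \eqref{eq:cert}, use $\widehat U+2/m$ as the left side.

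One ERM call computes $K(\cS)$, and one call per bag computes $h_T$. To find the gap, run ERM on $T$ together with $|T|+1$ copies of $(x,-h_T(x))$, obtaining $h'$. If $h'(x)=h_T(x)$, the gap is infinite. Otherwise it is $\err_T(h')-\err_T(h_T)$. Bags have expected size at most $m/(12(b+1))$.

Fix $\cS$ and $x$. The \emph{layout} of an attack records, for each position of $\cS'$, either the index of the retained entry of $\cS$ placed there or the fact that the position holds a replacement. There are at most $(m+1)^m$ layouts. Given a layout and a label $y$, the quantity $f^*(T_0,W)\in[-1,2]$ in \eqref{eq:env} is a function of the multiplicity vector alone. In particular, it does not depend on the replacement examples. By \eqref{eq:envmean}, its mean is at most $U(\cS,(x,y))$.

By Hoeffding's inequality, an average of $n$ independent variables with range of length $3$ deviates from its mean by more than $1/m$ in a given direction with probability at most $\exp(-2n/(9m^2))$. Take a union bound over at most $2(m+1)^m+4$ such events. With probability at least $1-\beta$, for both examples $e=(x,\pm1)$ and all $\cS'\in\Rep_b(\cS)$,
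\[
\widehat F(\cS',e)\le U(\cS,e)+1/m,\qquad|\widehat U(\cS,e)-U(\cS,e)|\le1/m.
\]
This event is independent of $r$. On it, $\widehat F(\cS',e)\le\widehat U(\cS,e)+2/m$, so the validity argument of Theorem~\ref{thm:main} applies. Also $\widehat U+2/m\le U+3/m$, so a failure to be correct and certified implies $u_y\le\Gamma(\cS,e)+6/m$. The bound on $\Ex_e\Gamma(\cS,e)$ proved above finishes the proof.
\end{proof}

\subsection{Limits of learnability}

We now show that the expected excess risk in Theorem~\ref{thm:main} is optimal at each noise level and for each class of VC dimension at least two.

\begin{theorem}[Lower bound at every noise level]\label{thm:lower}
Let $d\ge2$, $1\le b\le m$, $\eta=b/m$ and $L_0\in[0,1/2]$. For every learner, possibly randomized and improper, there is a distribution $D$ with $L(D)\le L_0$ such that
\[
\Ex_{\cS\sim D^m}\Risk^{\wk}_{\Flp_b}(\cS,D)\ge L(D)+\frac1{256}\min\bigl\{1,\ \sqrt{L_0d\eta}+d\eta\bigr\}.
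\]
\end{theorem}

\begin{proof}
Let $k=d-1\ge d/2$, and let $x_0,\dots,x_k$ be shattered by $\cH$. Our distributions put mass $1-\mu$ on the example $(x_0,+1)$. Each other $x_i$ has mass $\mu/k$ and is labeled $+1$ with probability $p_i$. Then
\[
L(D)=\frac\mu k\sum_{i=1}^k\min\{p_i,1-p_i\}\le\frac\mu2.
\]
We choose the $p_i$ at random and bound the average excess risk from below.

\paragraph{The term $d\eta$.}
Take $\mu=\min\{1,kb/(2m)\}$ and independent uniform $p_i\in\{0,1\}$, so that $L(D)=0$. For $i\ge1$, Markov's inequality shows that $x_i$ occurs at most $b$ times in $\cS$ with probability at least $1/2$. In that case an adversary targeting $x_i$ sets all its labels to $+1$. The resulting training set is independent of $p_i$, so the learner errs with probability $1/2$. The average risk is thus at least
\[
\mu/4\ge\tfrac1{16}\min\{1,d\eta\}.
\]
If $2L_0m<kb$, then $\sqrt{L_0d\eta}\le d\eta$ and we are done.

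\paragraph{The term $\sqrt{L_0d\eta}$.}
Assume $2L_0m\ge kb$, and put
\[
\mu=2L_0,\qquad\Delta=\frac14\sqrt{\frac{kb}{\mu m}}\le\frac14,\qquad p_\pm=\frac12\pm\Delta.
\]
Choose the $p_i$ independently. Each equals $p_-$ with probability $1/4$, equals $p_+$ with probability $1/4$, and is otherwise uniform in $[p_-,p_+]$. Fix $i\ge1$ and all biases other than $p_i$. We show that the average excess loss, conditioned on the target being $x_i$, is at least $\Delta/32$.

Let $a(\cS)=\Pr_r[\Lrn_r(\cS)(x_i)=+1]$. Let $a^+(\cS)$ and $a^-(\cS)$ be the maximum and minimum of $a$ over $\Flp_b(\cS)$, and put $\mathrm{osc}=a^+-a^-$. Since $p_i\in[1/4,3/4]$, the conditional weak loss is
\begin{equation}\label{eq:osc}
p_i(1-a^-)+(1-p_i)a^+\ \ge\ \bigl[p_i(1-a)+(1-p_i)a\bigr]+\tfrac14\,\mathrm{osc}.
\end{equation}
The bracket is always at least $\min\{p_i,1-p_i\}$. It exceeds this value by $2\Delta(1-a)$ when $p_i=p_+$, and by $2\Delta a$ when $p_i=p_-$.

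Couple the training sets for all values of $p_i$ as follows. Draw the instances and the labels away from $x_i$ once. Give each occurrence of $x_i$ an independent uniform mark in $[0,1]$, and label it $+1$ if its mark is at most $p_i$. Let $n$ be the number of marks in $(p_-,p_+]$. As $p_i$ increases from $p_-$ to $p_+$, the training set follows a path $\cS^0,\dots,\cS^n$, changing one label per step. Put $\gamma=\Ex[a(\cS^n)-a(\cS^0)]$.

The two endpoint values of $p_i$ contribute at least $\frac\Delta2(1-\gamma)$ to the average excess loss. If $\gamma\le1/2$, this is at least $\Delta/4$. So assume $\gamma>1/2$, and consider the uniform part of the prior.

Given the path, the $n$ crossing values are the order statistics of $n$ uniform points in $[p_-,p_+]$. An independent uniform $p_i$ therefore selects each $\cS^j$ with probability $1/(n+1)$. Let $b'=\min\{b,n+1\}$, and fix a residue class modulo $b'$ in $\{0,\dots,n\}$. The windows of radius $b'$ around its members cover $\{0,\dots,n\}$, and consecutive windows overlap. So the sum of $\mathrm{osc}(\cS^j)$ over this class is at least $|a(\cS^n)-a(\cS^0)|$. Adding over the $b'$ classes gives
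\[
\frac1{n+1}\sum_{j=0}^n\mathrm{osc}(\cS^j)\ge\min\Bigl\{1,\frac b{n+1}\Bigr\}\,|a(\cS^n)-a(\cS^0)|.
\]
We have $\Ex n=2\Delta\mu m/k=b/(8\Delta)$. Hence, with probability at least $3/4$, we have $n\le b/(2\Delta)$ and so $n+1\le b/\Delta$. It follows that $\Ex\mathrm{osc}\ge\Delta(\gamma-1/4)\ge\Delta/4$ under the uniform part. By \eqref{eq:osc}, this part contributes at least $\frac12\cdot\frac14\cdot\frac\Delta4=\Delta/32$.

Summing over $i$, the average excess risk is at least $\mu\Delta/32\ge\frac1{128}\sqrt{L_0d\eta}$. In each of the two constructions some choice of the biases attains the average. The harder of the two resulting distributions proves the theorem.
\end{proof}

Integrating the tail bound \eqref{eq:main} and using \eqref{eq:order}, we conclude the following for $d\ge2$ and $1\le b\le m$. Over distributions with $L(D)\le L_0$, the minimax expected excess risk is
\[
\Theta\bigl(\min\{1,\ \sqrt{L_0d\eta}+d\eta\}\bigr).
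\]
The rate is the same for $\Flp_b$, $\Rep_b$ and $\AR_b$, for a public or private seed, and with or without certification.

\begin{remark}[Scope]
Theorem~\ref{thm:lower} shows optimality in expectation. We do not claim that \eqref{eq:main} is tight for each fixed $\delta$, although its terms in $\ln(1/\delta)$ are needed even without an attack (see \citealp{MQZ}). Our results are for binary labels. Proposition~\ref{prop:eff} assumes an ERM oracle, whereas the realizable reduction of \citet{GKM} accepts any PAC learner. We leave open the optimal rate for proper learners with a public seed.
\end{remark}

\appendix
\section{Useful facts}

\begin{fact}\label{fact:vc}
Let $\mathcal F\subseteq\{0,1\}^n$ be nonempty with VC dimension at most $d$, where $d\ge1$. Let $\xi_1,\dots,\xi_n$ be independent, with mean zero and finite variance. Then
\[
\Ex\max_{f\in\mathcal F}\sum_i\xi_if_i\le C_0\Bigl(d\sum_i\Ex\xi_i^2\Bigr)^{1/2}.
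\]
\end{fact}

\begin{proof}
By symmetrization, the left side is at most $2\Ex\max_f\sum_i\epsilon_i\xi_if_i$, where the $\epsilon_i$ are independent uniform signs. Condition on $\xi\ne0$, and give index $i$ the probability $\xi_i^2/\|\xi\|_2^2$. Under any probability measure, $\mathcal F$ has an $L_2$ cover of radius $t\in(0,1)$ and size $(2/t)^{O(d)}$ \citep{Dud}. Dudley's entropy integral bounds the conditional expectation by
\[
O(\|\xi\|_2)\int_0^1\sqrt{d\ln(2/t)}\,\mathrm dt=O(\sqrt d\,\|\xi\|_2).
\]
Both results can be found in \citet[Sections~8.1 and~8.3]{Ver}. Jensen's inequality completes the proof.
\end{proof}

For a random variable $X\in[0,1]$ and $|u|\le1$, convexity gives
\begin{equation}\label{eq:mgf}
\Ex\exp(uX)\le1+(\exp(u)-1)\Ex X\le\exp\bigl((u+u^2)\Ex X\bigr).
\end{equation}

\begin{fact}\label{fact:K}
For $\lambda\in(0,1]$, with probability at least $1-\delta$ over $\cS\sim D^m$,
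\[
K(\cS)\le(1+\lambda)(Lm+1)+\ln(1/\delta)/\lambda.
\]
\end{fact}

\begin{proof}
Fix $h\in\cH$ with risk at most $L+1/m$. Apply \eqref{eq:mgf} to each of its $m$ losses, and then apply Markov's inequality to $\exp(\lambda\,\err_\cS(h))$.
\end{proof}

The last lemma uses the forward and backward martingales of \citet{ACSZ}. We also average over all orderings, because the adversary controls the order of the training set.

\begin{lemma}[From leave-one-out bounds to high confidence]\label{lem:conf}
Let $\phi(\cS,e)\in[0,1]$ depend on $\cS$ only as a multiset. Let $\alpha\in\{0,1\}$ and $B\ge0$. Suppose that every sequence $Z=(e_1,e_2,\dots)$ of length at most $m+1$ satisfies
\[
\sum_i\phi(Z_{-i},e_i)\le\alpha K(Z)+B.
\]
Let $\Phi(\cS)=\Ex_{e,R}\phi(R,e)$, where $e\sim D$ and $R$ is a thinning of $\cS$. For every $\lambda\in(0,1/2]$, with probability at least $1-\delta$ over $\cS\sim D^m$,
\[
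m\,\Phi(\cS)\le(1+4\lambda)\bigl(\alpha K(\cS)+2\alpha+2B\bigr)+\frac8\lambda\ln\frac1\delta.
\]
\end{lemma}

\begin{proof}
Let $n=m+1$, draw $Z=(e_1,\dots,e_n)\sim D^n$, and let $\cS$ be its first $m$ entries. Write $Z_{<t}$ and $Z_{\le t}$ for prefixes. For $1\le t\le n$, put
\[
c_t=\frac n2\Pr[|R|=t-1]=n\int_{1/2}^1\binom m{t-1}\theta^{t-1}(1-\theta)^{m-t+1}\,\mathrm d\theta.
\]
The same integral over $[0,1]$ equals $1/n$, so $c_t\le1$. Define
\[
X_t=c_t\,\phi(Z_{<t},e_t),\qquad P_t=c_t\Ex_{e}\phi(Z_{<t},e),\qquad Q_t=\frac{c_t}t\sum_{i\le t}\phi\bigl((Z_{\le t})_{-i},e_i\bigr).
\]

We have $P_t=\Ex[X_t\mid Z_{<t}]$. Next, let $\mathcal G_t$ be generated by the multiset $Z_{\le t}$ and the sequence $e_{t+1},\dots,e_n$. These $\sigma$-algebras increase as $t$ decreases, and $X_t$ is $\mathcal G_{t-1}$-measurable. By exchangeability, $Q_t=\Ex[X_t\mid\mathcal G_t]$. Applying \eqref{eq:mgf} conditionally, first in increasing and then in decreasing order of $t$, gives
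\[
\Ex\exp\Bigl(\lambda\sum_t\bigl((1-\lambda)P_t-X_t\bigr)\Bigr)\le1,\qquad
\Ex\exp\Bigl(\lambda\sum_t\bigl(X_t-(1+\lambda)Q_t\bigr)\Bigr)\le1.
\]
Since $K(Z_{\le t})\le K(Z_{<t})+1$, the hypothesis implies $Q_t\le c_t(\alpha K(Z_{<t})+\alpha+B)/t$. By Cauchy--Schwarz, $\Ex\exp(\lambda Y/2)\le1$, where
\[
Y=\sum_{t=1}^nc_t\left[(1-\lambda)\Ex_e\phi(Z_{<t},e)-(1+\lambda)\frac{\alpha K(Z_{<t})+\alpha+B}t\right].
\]

The variable $Y$ is a function of $\cS$. Let $\overline Y$ be its average over all orderings of $\cS$. Exchangeability and Jensen's inequality give $\Ex\exp(\lambda\overline Y/2)\le1$. Hence $\overline Y\le(2/\lambda)\ln(1/\delta)$ with probability at least $1-\delta$. A prefix of length $t-1$ in a random ordering has the law of $R$ given $|R|=t-1$, so
\[
\overline Y=\frac n2\left[(1-\lambda)\Phi(\cS)-(1+\lambda)\Ex_R\frac{\alpha K(R)+\alpha+B}{|R|+1}\right].
\]
Comparison with $h_\cS$ gives $\Ex[K(R)\mid|R|=j]\le jK(\cS)/m$. As $j/(j+1)\le m/n$, it follows that $\Ex_R[K(R)/(|R|+1)]\le K(\cS)/n$. Given $\theta$, the size $|R|$ is binomial, so $\Ex_R[1/(|R|+1)]\le\Ex_\theta[1/(n\theta)]\le2/n$. On the event above we therefore have
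\[
(1-\lambda)\,n\,\Phi(\cS)\le(1+\lambda)\bigl(\alpha K(\cS)+2\alpha+2B\bigr)+\frac4\lambda\ln\frac1\delta.
\]
Divide by $1-\lambda\ge1/2$ and use $(1+\lambda)/(1-\lambda)\le1+4\lambda$.
\end{proof}

\end{document}
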